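# WEIGHTED $k$-CARDINALITY TREES IN MINOR-FREE GRAPHS: A SQUARE-ROOT COVERING THEOREM AND ITS CONSEQUENCES

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study $k$-CARD TREE, the search for a lightest subtree with $k$ edges, in $n$-node graphs that exclude a fixed minor. In every such graph we construct, deterministically, $2^{O(\sqrt k)}\log^2 n$ induced subgraphs of treewidth $O(\sqrt k)$ such that each set of $k$ nodes, connected or not, lies in one of them. The order of the treewidth is best possible, and for this treewidth so is the order of the exponent. It follows that $k$-CARD TREE with arbitrary node and edge weights can be solved in these graphs in time $2^{O(\sqrt k)}n^{O(1)}$. The same bound holds for lightest directed $k$-paths and for several counting problems. For planar graphs the $k$-CARD TREE polytope has an extended formulation of size $2^{O(\sqrt k)}n^{O(1)}$, and some planar graphs on $O(k)$ nodes require size $2^{\Omega(\sqrt k)}$.

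## 1 Introduction

Let $G=(V,E)$ be a simple graph with $n\ge 2$ nodes, whose nodes and edges carry rational weights of arbitrary sign. The weight $w(T)$ of a subgraph $T$ is the total weight of its nodes and edges. A subtree with exactly $k$ edges is called a $k$-cardinality tree, and $k$-CARD TREE is the problem

$$\min\{w(T): T \text{ is a subtree of } G \text{ with } k \text{ edges}\}.$$

Fischetti, Hamacher, Jörnsten and Maffioli [1992] proved that this problem is strongly NP-hard, solved it when $G$ is a tree, and began the study of its polytope. Their two applications, the return of part of an oil field and the layout of offices, both take place in planar graphs. There the problem remains NP-hard (Ravi et al. [1996]).

How much does planarity help an exact method? In general graphs, color coding gives time $2^{O(k)}n^{O(1)}$ (Alon, Yuster and Zwick [1995]). A planar graph on $k+1$ nodes has treewidth $O(\sqrt k)$, so one may hope for the exponent $O(\sqrt k)$. The difficulty is that we do not know where the solution lies, and a large grid minor tells us nothing about the weights.

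A natural approach is to cover all candidate solutions by a few subgraphs of small treewidth. The layering of Baker [1994] covers all $k$-sets of a planar graph by $k+1$ subgraphs of treewidth $O(k)$. DeVos et al. [2004] obtained coverings of this kind for minor-free graphs from the graph minor structure theorem. The closest earlier results are the following.

- Pilipczuk et al. [2018] find an unweighted planar Steiner tree with $k$ edges in time $2^{O(\sqrt{k\log k})}n^{O(1)}$.
- Fomin et al. [2022] introduced *pattern covering*. In planar and apex-minor-free graphs they sample a subgraph of treewidth $O(\sqrt k\log k)$ that contains a given connected $k$-set with probability at least $2^{-O(\sqrt k\log^2k)}n^{-O(1)}$.
- Nederlof [2020] gave deterministic algorithms for detecting and counting patterns, including disconnected ones, in planar graphs. Bentert, Fomin and Golovach [2026] developed a framework for weighted planar problems.
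- Marx, Pilipczuk and Pilipczuk [2026] gave randomized algorithms for possibly disconnected patterns in all classes that exclude a minor.

To our knowledge, the best exponent previously available for $k$-CARD TREE was $\sqrt k$ times a power of $\log k$, even in planar graphs.

Our main result, Theorem 3.4, removes these logarithmic factors. If $G$ has no $K_h$ minor and $1\le t\le k\le n$, then all sets of $k$ nodes can be covered by

$$2^{O(t)}\,(k/t)\log^2 n\quad\text{induced subgraphs of treewidth}\quad O(t+h^3k/t).$$

The hidden constants are absolute. The construction is deterministic and does not use the structure theorem. For fixed $h\ge5$ and $t\le\sqrt k$, grids show that this trade-off between the width and the exponent is optimal up to constant factors.

Section 2 constructs lists of separators that are spread evenly over the nodes. Section 3 turns them into the covering theorem. In Section 4 we derive $2^{O(\sqrt k)}n^{O(1)}$ optimization and counting algorithms for fixed $h$. Section 5 treats the $k$-CARD TREE polytope of a planar graph. Our lower bounds are unconditional; they concern coverings and linear formulations, not arbitrary algorithms.

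## 2 Separators with Node Costs

In Sections 2 to 4, $G$ has no $K_h$ minor. We may assume $h\le n+1$, and we put

$$\kappa:=\lceil h^{3/2}\rceil,\qquad K:=11\kappa .$$

For a function $c$ on nodes we write $c(S):=\sum_{v\in S}c(v)$, and $\|c\|$ is its Euclidean norm. A node set is called connected if it induces a connected graph. The set of neighbors of $D$ outside $D$ is $N(D)$. All input functions are rational.

The first lemma is the separator theorem of Alon, Seymour and Thomas [1990] with costs on the nodes, and we adapt their proof. For planar graphs such a bound is due to Djidjev [2000]. This lemma is the only place where the covering theorem uses the excluded minor.

**Lemma 2.1** Let $U\subseteq V$, and let a mass $\mu\ge0$ and a cost $c\ge 0$ be given on $U$. In polynomial time one can find $S\subseteq U$ with $c(S)\le\kappa\|c\|$ such that every component of $G[U-S]$ has mass at most $\mu(U)/2$.

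**Proof** If $c=0$, take $S=U$. Otherwise put $r:=\sqrt h\,\|c\|$ and work in $G[U]$. Call a set *heavy* if its mass exceeds $\mu(U)/2$. If no component is heavy, take $S=\emptyset$.

We maintain a heavy connected set $D$ and disjoint, connected, pairwise adjacent sets $C_1,\dots,C_q\subseteq U-D$ such that

$$N(D)\subseteq C_1\cup\dots\cup C_q,\qquad c(N(D)\cap C_i)\le r\quad\text{for all } i. \tag{2.1}$$

Initially $D$ is the heavy component and $q=0$. An iteration begins by discarding each $C_i$ with no neighbor in $D$. Then $D,C_1,\dots,C_q$ form a clique minor, so $q\le h-2$. Put $A_i:=N(C_i)\cap D$.

We first find $Y\subseteq D$ with $c(Y)\le r$ such that one of the following holds:

(a) $Y$ is nonempty, connected, and meets every $A_i$;

(b) no component of $G[D-Y]$ meets every $A_i$.

If $q\le1$, a suitable single node satisfies (a). Otherwise take $q-1$ copies of $G[D]$. For $2\le i\le q-1$ and $v\in A_i$, join the copies of $v$ numbered $i-1$ and $i$. Call the nodes of $A_1$ in the first copy *sources*, and those of $A_q$ in the last copy *sinks*. Let $d(x)$ be the least cost of a path from a source to $x$, both ends included.

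If a sink $x$ has $d(x)\le r$, the projection to $D$ of a cheapest path to $x$ satisfies (a). Otherwise, for $0\le\theta\le r$, let $Y_\theta$ be the projection of

$$\{x: d(x)-c(x)\le\theta<d(x)\}.$$

On any source–sink path, the first node with $d(x)>\theta$ belongs to this set. A component of $G[D-Y_\theta]$ meeting all $A_i$ would give a source–sink path avoiding the set. Hence $Y_\theta$ satisfies (b). Moreover,

$$\int_0^r c(Y_\theta)\,d\theta\le(q-1)\|c\|^2\le r^2 ,$$

so one of the polynomially many sets $Y_\theta$ costs at most $r$.

If $G[D-Y]$ has no heavy component, output $S:=N(D)\cup Y$. Its cost is at most $(q+1)r\le\kappa\|c\|$. Each component of $G[U-S]$ is either a component of $G[D-Y]$ or disjoint from $D$, so none is heavy. Otherwise let $D'$ be the heavy component of $G[D-Y]$.

*Case (a).* Put $C_{q+1}:=Y$ and replace $D$ by $D'$. This preserves all requirements.

*Case (b).* Choose $i$ with $A_i\cap D'=\emptyset$. Let $C_i'$ be the component of $G[C_i\cup(D-D')]$ that contains $C_i$, and put $D'':=D-C_i'$. The set $D''$ consists of $D'$ and some components of $G[D-D']$, each of which is adjacent to $D'$. So $D''$ is connected and heavy. If a node of $C_i'$ has a neighbor in $D''$, that neighbor is in $D'$, and the node therefore belongs to $Y$. Thus (2.1) is preserved when $C_i,D$ are replaced by $C_i',D''$.

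The set $D$ loses $Y$ in case (a), and it loses at least $A_i$ in case (b). Hence there are at most $n$ iterations. ∎

Since the costs are at our disposal, we can charge each node for the number of times it has already been used. The analysis is the perceptron argument of Novikoff [1962].

**Lemma 2.2** Let $U\subseteq V$ have $u\ge1$ nodes and carry a mass $\mu\ge0$. In polynomial time one can find $S_1,\dots,S_u\subseteq U$ such that

(i) every component of every $G[U-S_i]$ has mass at most $\mu(U)/16$;

(ii) the frequencies $p(v):=|\{i:v\in S_i\}|/u$ satisfy $\|p\|\le K$.

**Proof** For any cost $c$ we can obtain one set with the balance in (i) as follows. Apply Lemma 2.1 to $U$. Then, for $j=1,2,3$, apply it to every remaining component of mass greater than $2^{-j-1}\mu(U)$. There are fewer than $2^{j+1}$ such components, and they are disjoint. By the Cauchy–Schwarz inequality, round $j$ costs at most $2^{(j+1)/2}\kappa\|c\|$. The total is at most $(1+2+\sqrt8+4)\kappa\|c\|\le10\kappa\|c\|$.

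Start with $c_0:=0$. Let $S_i$ be the set obtained for the cost $c_{i-1}$, and put $c_i:=c_{i-1}+\mathbf 1_{S_i}$. Then

$$\|c_i\|^2=\|c_{i-1}\|^2+2c_{i-1}(S_i)+|S_i|\le(\|c_{i-1}\|+10\kappa)^2+u .$$

By induction, $\|c_i\|\le10\kappa i+\sqrt{ui}$. Since $p=c_u/u$, we get $\|p\|\le10\kappa+1\le K$. ∎

## 3 Covering All $k$-Sets by Subgraphs of Small Treewidth

A *tree decomposition* is a tree whose vertices carry node sets, called bags. Every edge lies within a bag, and the bags containing any given node form a nonempty subtree. The width is the largest bag size minus one, and the treewidth is the least possible width. Put $L:=\lceil\log_2n\rceil$.

**Definition 3.1** A *$b$-graded decomposition* of $G$ is a tree decomposition together with levels $\ell:V\to\{0,1,\dots,L\}$ such that

$$\sum_{v\in W}2^{-\ell(v)}\le b\qquad\text{for every bag } W.$$

A bag may thus be large, but it has at most $b2^j$ nodes of level $j$. We will show that high levels can be made rare.

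The following picture motivates the construction but is not used in the proof. Represent a planar graph by touching discs, as in Miller et al. [1997], and cut the plane by a randomly shifted quadtree, as in Arora [1998]. The radius of a disc relative to the current cell doubles at each step, and it bounds the chance that the disc is cut, up to a constant. The total chance of being cut while still small is therefore a geometric sum. We imitate this with abstract *sizes*. The two conditions in (3.2) below play the roles of area and perimeter.

**Lemma 3.2** Let $\tau\le1$ be a power of two, and let $\pi\ge0$ be prices on $V$. In polynomial time one can find a $(180K^2/\tau)$-graded decomposition with

$$\sum_{v\in V}\pi(v)\ell(v)\le6\tau\,\pi(V). \tag{3.1}$$

**Proof** Put $\varphi(x):=\max\{0,\log_2(\tau/x)\}$. We describe a recursive procedure in which every node is eventually *fixed*. The size of a fixed node never changes. A node fixed with size $x$ receives level $\varphi(x)$.

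A call receives a nonempty set $R$ of unfixed nodes whose boundary $B:=N(R)$ consists of fixed nodes. The sizes $\rho(v)$ on $R\cup B$ are powers of two, at most $1$ on $B$ and at most $1/2$ on $R$. They satisfy

$$\sum_{v\in R}\rho(v)^2\le8K^2,\qquad \rho(B)\le108K^2. \tag{3.2}$$

The first call has $R=V$ and $\rho\equiv2^{-L}$.

*One call.* On $U:=R\cup B$ define the mass

$$\mu(v):=\frac{\rho(v)^2}{8K^2}\quad(v\in R),\qquad \mu(v):=\frac{\rho(v)}{108K^2}\quad(v\in B).$$

Then $\mu(U)\le2$. Obtain $S_1,\dots,S_u$ and $p$ from Lemma 2.2. For $v\in R$, let $\rho'(v)$ be the least power of two with

$$\rho'(v)\ge\max\{2\rho(v),\,p(v)\}. \tag{3.3}$$

On $B$ put $\rho':=\rho$. All new sizes are at most $1$. On $R$ we have $\rho'(v)^2\le4\rho(v)^2+4p(v)^2$, and on $B$ we have $\rho'(v)^2\le\rho(v)$. Hence

$$\sum_{v\in R}\rho'(v)^2\le36K^2,\qquad\|\rho'\|^2\le144K^2 . \tag{3.4}$$

The average of $\rho'(S_i)$ over $i$ is $\sum_v p(v)\rho'(v)\le\|p\|\|\rho'\|\le12K^2$. Since $p\le\rho'$ on $R$, the average of $\sum_{v\in S_i\cap R}\pi(v)\varphi(\rho'(v))$ is at most $\sum_{v\in R}\pi(v)\rho'(v)\varphi(\rho'(v))$. Each quantity exceeds three times its average for at most a third of the indices. We can therefore choose $S$ among the $S_i$ with

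$$\rho'(S)\le36K^2, \tag{3.5}$$

$$\sum_{v\in S\cap R}\pi(v)\varphi(\rho'(v))\le3\sum_{v\in R}\pi(v)\rho'(v)\varphi(\rho'(v)). \tag{3.6}$$

Let $F:=\{v\in R:\rho'(v)=1\}$. By (3.4), $\rho'(F)\le36K^2$. Fix the nodes of $X:=(S\cap R)\cup F$ with sizes $\rho'$, and create the bag $B\cup X$. For each component $R'$ of $G[R-X]$, make a child call with the sizes $\rho'$.

*The children satisfy (3.2).* The set $R'$ lies in a component $Q$ of $G[U-S]$, and $\mu(Q)\le1/8$. Therefore

$$\sum_{v\in R'}\rho'(v)^2\le4\sum_{v\in Q\cap R}\rho(v)^2+4\|p\|^2\le4K^2+4K^2 .$$

Every node of $N(R')$ lies in $X\cup B$, and if it lies in $B-S$ then it belongs to $Q$. Thus $N(R')\subseteq S\cup F\cup(Q\cap B)$, and

$$\rho'(N(R'))\le36K^2+36K^2+\tfrac{108}{8}K^2\le108K^2 .$$

*Running time.* The sizes of unfixed nodes at least double in every call, and a node is fixed at the latest when its size reaches $1$. So the recursion has depth at most $L$. Calls at equal depth have disjoint sets $R$, so there are at most $nL$ calls.

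*The bags form a tree decomposition.* Arrange the bags along the recursion tree. Every node is fixed in exactly one call. If it occurs in the bag of another call, it is in the boundary of that call and hence in the parent's bag. So its bags form a subtree. For an edge $\{v,v'\}$, consider the last call with both ends in $R$. At least one end, say $v$, is fixed there. Either $v'$ is fixed there too, or $v$ is in the boundary of the later call that fixes $v'$. In both cases a bag contains the edge.

*The grading.* Each bag has total size at most $(108+36+36)K^2=180K^2$. Since $2^{-\varphi(x)}\le x/\tau$, the inequality of Definition 3.1 holds with $b=180K^2/\tau$. All sizes are powers of two and at least $2^{-L}$, so all levels lie in $\{0,\dots,L\}$.

*The price.* Nodes in a set $F$ receive level $0$. For the other nodes, sum (3.6) over all calls. For a given node $v$, the values $\rho'(v)$ in the calls with $v\in R$ are distinct powers of two, by (3.3). The sum of $\rho'(v)\varphi(\rho'(v))$ over these calls is therefore at most

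$$\sum_{j\ge1}\tau2^{-j}j=2\tau .$$

This proves (3.1). ∎

The bound (3.1) has no factor depending on the depth of the recursion. We next make it hold for each node separately, on average over a short list. This is a standard use of multiplicative weights (see Arora, Hazan and Kale [2012]).

**Lemma 3.3** Let $\tau\le1$ be a power of two, and let $M\ge L^2/\tau$ be an integer. In time polynomial in $n$ and $M$ one can find $M$ decompositions, each $(180K^2/\tau)$-graded, whose levels satisfy

$$\frac1M\sum_{i=1}^M\ell_i(v)\le10\tau\qquad\text{for all } v\in V. \tag{3.7}$$

**Proof** Start with $\pi_1\equiv1$. Obtain $\ell_i$ from Lemma 3.2 with prices $\pi_i$, and put $\pi_{i+1}(v):=\pi_i(v)(1+\ell_i(v)/L)$. By (3.1), $\pi_{i+1}(V)\le(1+6\tau/L)\pi_i(V)$. Since $1+x\ge2^x$ on $[0,1]$,

$$2^{\sum_i\ell_i(v)/L}\le\pi_{M+1}(v)\le n\,e^{6\tau M/L}.$$

Taking logarithms gives $\sum_i\ell_i(v)\le L^2+9\tau M\le10\tau M$. ∎

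We can now prove the main result.

**Theorem 3.4** Let $G$ have no $K_h$ minor, and let $1\le t\le k\le n$ be integers. In deterministic time $2^{O(t)}n^{O(1)}$ one can compute a family $\mathcal A$ of at most $2^{O(t)}(k/t)\log^2n$ node sets such that

(i) every $Z\subseteq V$ with $|Z|\le k$ is contained in some $A\in\mathcal A$;

(ii) every $G[A]$, $A\in\mathcal A$, comes with a tree decomposition of width $O(t+h^3k/t)$.

All hidden constants are absolute.

**Proof** Let $\tau$ be the power of two with $t/(2k)<\tau\le t/k$, and let $M$ be the least power of two with $M\ge L^2/\tau$. Put

$$a:=10t,\qquad b:=180K^2/\tau,\qquad g:=\lceil b/a\rceil,$$

and compute the $M$ decompositions of Lemma 3.3.

Consider decomposition $i$. For each $j\ge1$ we divide its nodes of level $j$ into at most $a2^j$ *classes of level $j$*, so that each class has at most $g$ nodes in any bag. To do so, process the bags from the root downwards. On arrival at a bag, its previously assigned nodes all lie in the parent bag, so they respect the bound. The bag has at most $b2^j\le g\cdot a2^j$ nodes of level $j$. Its new nodes can therefore be assigned, one at a time, to classes that still have room in this bag.

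Call a set $J$ of classes *admissible* if the levels of its classes sum to at most $a$. Let $A_{i,J}$ consist of all nodes of level $0$ and all nodes in the classes of $J$. The family $\mathcal A$ consists of the sets $A_{i,J}$ with $1\le i\le M$ and $J$ admissible.

*Covering.* Let $|Z|\le k$. By (3.7), some $i$ has $\ell_i(Z)\le10\tau k\le a$. The set $J$ of classes of decomposition $i$ that meet $Z$ is then admissible, and $Z\subseteq A_{i,J}$.

*Width.* An admissible set has at most $a$ classes, and a bag has at most $b$ nodes of level $0$. Restricting decomposition $i$ to $A_{i,J}$ thus leaves bags of size at most

$$b+ag\le2b+a=O(t+h^3k/t).$$

*Number of sets.* Write $\operatorname{lev}(J)$ for the sum of the levels of the classes in $J$. For fixed $i$, the number of admissible sets is at most

$$\sum_{J}4^{\,a-\operatorname{lev}(J)}\le4^a\prod_{j\ge1}(1+4^{-j})^{a2^j}\le4^a\exp\Big(a\sum_{j\ge1}2^{-j}\Big)=(4e)^a,$$

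where the first sum runs over all sets of classes. Hence $|\mathcal A|\le M(4e)^{10t}$, with $M\le4L^2k/t$. Subsets of admissible sets are admissible, so they can be listed in polynomial time per set. ∎

For fixed $h$, the choice $t=\lceil\sqrt k\rceil$ gives $2^{O(\sqrt k)}\log^2n$ subgraphs of treewidth $O(\sqrt k)$. The order of the width cannot be reduced, because $Z$ may induce a $\lfloor\sqrt k\rfloor\times\lfloor\sqrt k\rfloor$ grid. The next result shows that width $O(k/t)$ requires $2^{\Omega(t)}$ subgraphs.

**Theorem 3.5** Let $G$ be the $2\omega\times2\omega$ grid, $\omega\ge1$. Any family of node sets that induce treewidth at most $\omega$ and cover all sets of at most $k$ nodes has at least $e^{k/(4\omega)}$ members.

**Proof** The grid has treewidth $2\omega$, and deleting a node lowers the treewidth by at most one. Each member therefore omits at least $\omega$ of the $4\omega^2$ nodes. It contains $k$ independent uniformly random nodes with probability at most $(1-1/(4\omega))^k\le e^{-k/(4\omega)}$. These probabilities must sum to at least one. ∎

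## 4 Complexity of $k$-CARD TREE in Minor-Free Graphs

Theorem 3.4 reduces the search for a small subgraph to graphs of small treewidth. The dynamic programs needed there use known techniques and are given in Appendix A.

**Theorem 4.1** Let $G$ have no $K_h$ minor. For arbitrary rational weights on nodes and edges (or arcs), each of the following problems can be solved deterministically in time $2^{O(h^{3/2}\sqrt k+h^3)}$ times a polynomial in the input length:

(a) $k$-CARD TREE;

(b) finding a lightest connected subgraph with $k$ edges;

(c) finding a lightest directed path, or directed cycle, with $k$ arcs in a digraph whose underlying graph is $G$.

The solution may also be required to contain a given set of terminals.

**Proof** A solution has at most $s:=\min\{k+1,n\}$ nodes. Apply Theorem 3.4 with $s$ in place of $k$ and with $t:=\min\{s,\lceil h^{3/2}\sqrt s\rceil\}$. The widths are $O(h^{3/2}\sqrt k+h^3)$, and some member of $\mathcal A$ contains the nodes of an optimal solution, if one exists. Solve the problem by Lemma A.1 in each $G[A]$ that contains the terminals, and keep the best result. ∎

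For counting, a covering is not enough, since each solution must be counted exactly once. Inclusion–exclusion was used for this purpose in planar graphs by Nederlof [2020]. Here we combine it with the fact that $\ell_i(Z)$ is additive in $Z$.

**Theorem 4.2** Fix $h$. In a graph with no $K_h$ minor, the $k$-cardinality trees, the stable sets of size $k$, and the matchings of size $k$ can be counted exactly in deterministic time $2^{O(\sqrt k)}n^{O(1)}$.

**Proof** Each count has the form $\sum_{|Z|=s}f(Z)$. Here $s$ is $k+1$, $k$ or $2k$, and $f(Z)$ is, respectively, the number of spanning trees of $G[Z]$, the indicator that $Z$ is stable, or the number of perfect matchings of $G[Z]$. We may assume $1\le s\le n$. Use the construction of Theorem 3.4 for sets of size $s$, with $t=\lceil\sqrt s\rceil$.

Assign an index $i(Z)$ to each $s$-set $Z$ by repeated halving of the interval $\{1,\dots,M\}$. At each step keep the half $I$ with the smaller value of $\sum_{i\in I}\ell_i(Z)$, and the first half in case of a tie. The average over the current interval never increases, so $\ell_{i(Z)}(Z)\le a$. Thus the classes of decomposition $i(Z)$ that meet $Z$ form an admissible set.

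For admissible $J$, let $G_{i,J}$ be the sum of $f(Z)$ over the $s$-sets $Z\subseteq A_{i,J}$ with $i(Z)=i$. By inclusion–exclusion, the sets with $i(Z)=i$ that meet exactly the classes in $J$ contribute

$$\sum_{J'\subseteq J}(-1)^{|J-J'|}G_{i,J'}.$$

This sum has at most $2^a$ terms, so it suffices to compute each $G_{i,J}$.

Let $I_1,\dots,I_d$, where $d=2\log_2M$, be the halves that are compared on the way to $i$. Put $\lambda_j:=\sum_{i'\in I_j}\ell_{i'}$. Whether $i(Z)=i$ depends only on the numbers $\lambda_1(Z),\dots,\lambda_d(Z)$. Hence $G_{i,J}$ is a sum of specified coefficients of the polynomial

$$\sum_{Z\subseteq A_{i,J},\,|Z|=s}f(Z)\prod_{v\in Z}\ \prod_{j=1}^dX_j^{\lambda_j(v)} .$$

Its degree in each variable is at most $sLM$. We recover it by interpolation from its values on $\{0,\dots,sLM\}^d$. By Lemma A.2, each value takes time $2^{O(\sqrt s)}n^{O(1)}$. Since $M=O(\sqrt s\,L^2)$, the number of values is

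$$(sLM+1)^d=2^{O(\log^2(2sL))}\le2^{O(\sqrt s)}n^{O(1)}. \qquad ∎$$

## 5 Extended Formulations of the $k$-CARD TREE Polytope

Let $P_k(G)$ be the convex hull of the vectors $(x,y)\in\{0,1\}^E\times\{0,1\}^V$ that record the edges and nodes of a $k$-cardinality tree. Fischetti et al. [1992] found several classes of its facets for complete graphs. We ask for the size of a complete description when $G$ is planar and additional variables are allowed.

The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities in a linear system whose solution set has $P$ as an affine image. It does not increase on passing to a face or to an affine image.

We use two known facts.

1. A planar graph with at least four nodes and treewidth $\omega$ is a spanning subgraph of a triangulation of the sphere with treewidth at most $\max\{3,\omega\}$ (Biedl and Ruiz Velázquez [2013]).

2. A triangulation of treewidth $\omega$ has a *sphere cut decomposition* of width at most $\omega+1$ (Seymour and Thomas [1994], Dorn et al. [2010]). This is a rooted binary tree whose leaves are the edges of the triangulation, with the following property. For a tree vertex $\alpha$, let $E_\alpha$ be the set of edges below it, and let $\partial_\alpha$ be the set of nodes incident both with $E_\alpha$ and with its complement. Then $|\partial_\alpha|\le\omega+1$, and unless $\alpha$ is the root, $\partial_\alpha$ lies on the boundary of a closed disc containing $E_\alpha$.

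The formulation below is that of Martin, Rardin and Campbell [1990] for dynamic programs, combined over $\mathcal A$ as in Balas [1998].

**Theorem 5.1** If $G$ is planar and $1\le k\le n-1$, then $\operatorname{xc}(P_k(G))\le2^{O(\sqrt k)}n^{O(1)}$.

**Proof** Apply Theorem 3.4 to sets of $k+1$ nodes, with $h=5$ and $t=\lceil\sqrt k\rceil$. We may assume $n\ge4$ and, after enlarging small members, $|A|\ge4$ for all $A\in\mathcal A$. For each $A$, triangulate $G[A]$ and take a sphere cut decomposition of width $O(\sqrt k)$.

A *piece* at $\alpha$ is a subgraph of $G$ whose edges lie in $E_\alpha$ and whose nodes are incident with $E_\alpha$. Its *state* records

- its nodes in $\partial_\alpha$, and their partition according to the components of the piece;
- its numbers of nodes, of edges, and of components that avoid $\partial_\alpha$.

The components are disjoint and lie in a disc, so the partition is noncrossing. A set of $q$ points on a circle has at most $4^q$ noncrossing partitions. Hence there are $2^{O(\sqrt k)}n^{O(1)}$ states at $\alpha$.

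Pieces at the two children $\beta,\beta'$ of $\alpha$ are *compatible* if they contain the same nodes of $\partial_\beta\cap\partial_{\beta'}$. Their states determine both whether they are compatible and the state of their union.

For each $A$, introduce a nonnegative variable for every piece at a leaf, and for every compatible pair of child states at an inner vertex. Each variable *produces* a state at its own vertex. At the root keep only the variables that produce $k+1$ nodes, $k$ edges and one component. Impose the following equations.

- The root variables, taken over all $A$, sum to one.
- For each non-root $\alpha$ and each state $\sigma$, the variables at $\alpha$ that produce $\sigma$ have the same sum as the variables at its parent that use $\sigma$ at $\alpha$.

Let $x_e$ be the sum of the leaf variables whose piece contains $e$. For each $A$ and $v\in A$, choose one leaf incident with $v$. Let $y_v$ be the sum of the variables at these chosen leaves whose piece contains $v$.

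Every $k$-cardinality tree lies in some $G[A]$. Its pieces give a $0/1$ solution that maps to its characteristic vector.

Conversely, take any solution. Select a root variable with probability equal to its value. Then descend, selecting at each vertex a variable that produces the prescribed state, with probability proportional to its value. By induction from the root, every variable is selected with probability equal to its value. The selected leaf pieces are compatible and combine to a $k$-cardinality tree. Hence $(x,y)$ is the expectation of a characteristic vector and belongs to $P_k(G)$.

The only inequalities are the $2^{O(\sqrt k)}n^{O(1)}$ nonnegativity constraints. ∎

For the lower bound we use the *correlation polytope* of a graph. It is the convex hull of the vectors with a coordinate $\xi_i\in\{0,1\}$ for each node $i$ and the coordinate $\xi_i\xi_j$ for each edge $\{i,j\}$. Aboulker et al. [2019] proved that, in any proper minor-closed class, its extension complexity is at least exponential in the treewidth. For the $m\times m$ grid it is therefore $2^{\Omega(m)}$. The second step of our reduction is in the spirit of the planar connected vertex cover reduction of Garey and Johnson [1977].

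**Theorem 5.2** For every sufficiently large $k$ there is a planar graph $G$ with at most $2k+2$ nodes and $\operatorname{xc}(P_k(G))\ge2^{\Omega(\sqrt k)}$.

**Proof** We first construct a connected plane graph $H$ from the $m\times m$ grid. Replace each grid node $i$ by a cycle $C_i$ of length $12$, whose nodes are alternately called even and odd. Reserve three consecutive nodes of $C_i$ for each incident grid edge, in the cyclic order of the embedding.

For a grid edge $e=\{i,j\}$ add a triangle on new nodes $z_e,p_{ei},p_{ej}$. Using the nodes reserved for $e$, join $p_{ei}$ to an even node of $C_i$, join $p_{ej}$ to an even node of $C_j$, and join $z_e$ to an odd node of each of the two cycles. Three consecutive nodes contain an adjacent even–odd pair in either order, so this can be done without crossings.

Consider the face of the stable set polytope of $H$ on which every edge of each $C_i$, and every added triangle, contains exactly one chosen node. A stable set in this face takes either all even or all odd nodes of $C_i$. Put $\xi_i=1$ in the first case and $\xi_i=0$ in the second.

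If $\xi_i=\xi_j=1$, then $p_{ei}$ and $p_{ej}$ are blocked, so $z_e$ is chosen. Otherwise $z_e$ is blocked and one of the other two nodes is available. Thus every $\xi$ occurs, and $z_e$ has coordinate $\xi_i\xi_j$. The face therefore projects onto the correlation polytope of the grid. It follows that the stable set polytope of $H$, and by complementation its vertex cover polytope, have extension complexity $2^{\Omega(m)}$.

Let $H$ have $n_0$ nodes, $n_1$ edges and $n_2$ faces. These numbers are $O(m^2)$, so we can choose $m=\Omega(\sqrt k)$ with $n_0+n_1+n_2\le k+1$. Construct $G$ from $H$ as follows.

1. Subdivide every edge by an *edge node*.
2. Place a *face node* in every face, and join it to the original nodes on that face.
3. Attach $k+1-n_1-n_2$ pendant nodes to one face node.

Then $G$ is planar and has $n_0+k+1\le2k+2$ nodes. Consider the face of $P_k(G)$ on which $y_v=1$ for all edge nodes and face nodes. In a tree belonging to it, each edge node has a neighbor. So the original nodes of the tree form a vertex cover of $H$.

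Conversely, let $C$ be a vertex cover of $H$. If two faces share an edge, their face nodes have a common neighbor in $C$. Since the dual graph is connected, $C$ together with all face nodes and edge nodes is a connected set. Add $k+1-n_1-n_2-|C|$ pendant nodes and take a spanning tree. This is a $k$-cardinality tree whose original nodes are exactly $C$.

Hence a face of $P_k(G)$ projects onto the vertex cover polytope of $H$. ∎

## Appendix A - Dynamic Programs for Small Treewidth

Let a graph be given with a tree decomposition of width $\omega$. We use the usual *nice* form of the decomposition. Going up from the leaves, each step introduces a node, introduces an edge, forgets a node, or joins two equal bags. Each edge is introduced exactly once. For connected solutions we try every node $v_0$ as a node of the solution and add it to all bags, so that the leaf bags and the root bag equal $\{v_0\}$.

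We need the following theorem of Bodlaender et al. [2015]. From a list $\mathcal P$ of weighted partitions of a nonempty set $W$, one can extract a sublist of at most $2^{|W|}$ partitions with this property: for every partition $q$ of $W$, the least weight of a listed partition whose join with $q$ is $\{W\}$ is unchanged. The time is $2^{O(|W|)}$ times a polynomial in the encoding length of $\mathcal P$.

**Lemma A.1** The problems of Theorem 4.1 can be solved in time $2^{O(\omega)}$ times a polynomial in the input length.

**Proof** A *partial solution* at a bag is a subgraph of the part introduced so far that contains $v_0$ and has every component meeting the bag. Its *type* consists of its set $W$ of nodes in the bag, its number of nodes and its number of edges. We keep a list of partial solutions for each type.

When a node or edge is introduced, we extend the listed solutions in all possible ways, always taking terminals. When a node is forgotten, we discard those in which a component no longer meets the bag. At a join we form all unions of two listed solutions with the same $W$.

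After every step we reduce each list by the theorem above, using the partitions that the components induce on $W$. Adding a constant to all weights in a list makes them nonnegative if necessary.

A *completion* consists of $W$ and of nodes and edges not yet introduced. We claim that if a partial solution and a completion form a feasible solution, then the same completion works for a listed solution of the same type and no greater weight. Every component of such a completion meets $W$. Its union with a partial solution is therefore connected exactly when their two partitions have join $\{W\}$. So the reduction step preserves the claim. The other steps preserve it by induction; at a join, replace the two parts one after the other.

The solutions at the root are connected. Those with $k$ edges solve (b), and those that also have $k+1$ nodes solve (a).

For (c), introduce arcs instead of edges. Add to the type the indegree and outdegree of each node of $W$, and discard solutions in which any indegree or outdegree exceeds one. A connected digraph with these degrees and $k$ arcs is a path if it has $k+1$ nodes, and a cycle if it has $k$ nodes. ∎

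**Lemma A.2** Let $f$ be one of the three functions in the proof of Theorem 4.2, and let an integer $u(v)$ be given for each node. Then

$$\sum_{|Z|=s}f(Z)\prod_{v\in Z}u(v)$$

can be computed in time $2^{O(\omega)}$ times a polynomial in the input length.

**Proof** The tables are indexed by the set $W$ of chosen nodes in the bag and by the number of nodes chosen so far. We multiply by $u(v)$ when a chosen node $v$ is forgotten, or at the end if it lies in the root bag.

For stable sets, discard an entry when an edge inside $W$ is introduced. For matchings, record also which nodes of $W$ are already matched. An introduced edge may match two unmatched nodes of $W$, the matched sets must be disjoint at a join, and every chosen node must be matched when it is forgotten or at the end.

For trees we use the determinant method of Bodlaender et al. [2015], in an algebraic form as in Włodarczyk [2019]. Take anticommuting variables $\psi_v,\bar\psi_v$ for $v\neq v_0$, and put $\psi_{v_0}=\bar\psi_{v_0}=0$. By the matrix-tree theorem, for $v_0\in Z$ the number $f(Z)$ is the coefficient of $\prod_{v\in Z-\{v_0\}}\bar\psi_v\psi_v$ in

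$$\prod_{\{v,v'\}\in E(G[Z])}\big(1+(\bar\psi_v-\bar\psi_{v'})(\psi_v-\psi_{v'})\big).$$

All factors have even degree and therefore commute. A table entry is an element of the exterior algebra on the variables of $W$, which has dimension at most $4^{|W|}$.

When an edge inside $W$ is introduced, multiply by its factor. At a join, multiply entries with equal $W$. When a chosen node $v$ is forgotten, extract the coefficient of $\bar\psi_v\psi_v$; this is valid because no later factor involves $v$. Contributions to the same index are added.

The root entry gives the required sum restricted to the sets $Z$ containing $v_0$. Sum over $v_0$ and divide by $s$. ∎
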